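# Planning Below the Minimal MDP: Tight Bounds for Reward-Normal \$FLTL in Deterministic Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision process with non-Markovian rewards is usually solved by translation into an equivalent MDP, preferably a minimal one. For the reward-normal \$FLTL specifications of Thiébaux, Gretton, Slaney, Price and Kabanza, even the minimal MDP can be doubly exponential. We show that in deterministic domains one exponential can be avoided. With state set $S$, discount factor $0<\beta<1$ and $n$ temporal subformulae, some optimal plan is a lasso of length at most $|S|2^n$. It can be found in time polynomial in the input size, $2^n$ and $1/(1-\beta)$, and the threshold problem is PSPACE-complete.

We then establish the limits of this improvement. The bound $|S|2^n$ is tight to within a factor of 32. Without reward-normality, optimal plans can be doubly exponential. In stochastic domains whose policies have at most $k$ trajectories, controllers of size $|S|2^{nk}$ suffice, and the exponent is tight up to a constant factor for $k$ as large as $2^{\Omega(n)}$. Finally, no translation preserving the value of every plan matches the improvement. Even with guessing and redistribution of rewards, it may need $2^{\tilde\Omega(n^2)}$ states for a deterministic domain of size $2^{O(n)}$.

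## 1. Introduction

### 1.1 The Problem

In a decision process with non-Markovian rewards (NMRDP), the reward is a function of the whole history. Thiébaux, Gretton, Slaney, Price, and Kabanza (2006) describe such functions in \$FLTL, a future temporal logic with a constant \$ for payment. They admit only *reward-normal* formulae, which determine from the past alone, and without ambiguity, when a payment is owed. Progressing these formulae yields an equivalent MDP that is *blind minimal*: it separates two histories ending in the same state only if some continuation, feasible or not, rewards them differently.

Their yardstick for this construction is the minimal equivalent MDP. We ask whether planning can be done with far fewer resources than that MDP requires, and if so how few. We concentrate on deterministic dynamics, the setting of their elevator experiments, and then measure what each additional random outcome costs.

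### 1.2 Existing Approaches

Past-tense reward formulae give MDPs of singly exponential size (Bacchus, Boutilier, & Grove, 1996). For \$FLTL, and for the finite-trace logics LTL$_f$ and LDL$_f$ (Brafman, De Giacomo, & Patrizi, 2018), the translations are doubly exponential in the worst case.

For a temporal *goal* in a deterministic domain, a nondeterministic automaton removes one exponential (Baier & McIlraith, 2006; De Giacomo & Rubin, 2018). Rewards are harder, because every prefix must be judged. Bansal, Li, Tabajara, Vardi, and Wells (2023) prove it EXPSPACE-complete to decide whether every infinite path of a transition system has a prefix satisfying a given LTL$_f$ formula. Attaching a penalty to that formula shows that deterministic planning with LTL$_f$ rewards is EXPSPACE-hard. To our knowledge, no bound below doubly exponential was known for plan length or planning time with reward-normal \$FLTL either.

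### 1.3 A New Upper Bound

Reward-normality was introduced to exclude meaningless specifications. We show that it also has a strong algebraic consequence. View the progressed specification as a truth table, that is, a vector over GF(2). If the tables of several histories sum to zero, then along any one future each of these histories earns exactly the same rewards as one of the others.

A deterministic planner may therefore prune by *linear dependence* of labels instead of by equivalence. This gives optimal plans of length $|S|2^n$ (Theorem 1), a singly exponential algorithm (Theorem 2), and PSPACE-completeness (Theorem 3).

Keeping a maximum-weight basis of partial solutions is the rank-based method of Bodlaender, Cygan, Kratsch, and Nederlof (2015), and dimension arguments for automata go back to Schützenberger (1961). What is new here is that normality makes these methods apply to reward sequences.

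### 1.4 New Lower Bounds

We show that the bound on plan length is optimal up to a constant factor (Theorem 4). A single construction then shows that the minimal MDP can be exponentially larger than this bound, that our extension to $k$ trajectories has the right exponent, and that normality cannot be dropped (Theorem 5). Finally, no translation into a nondeterministic automaton achieves the same saving (Theorem 6).

### 1.5 Organisation of the Paper

Section 2 fixes notation. Sections 3 and 4 present the upper and lower bounds, and Section 5 discusses related work. The theorems are proved in Appendix A.

## 2. Background

### 2.1 NMRDPs, Policies, Controllers

An NMRDP has a finite set $S$ of states, each a set of propositions, an initial state $s_0$, and finitely many actions with transition probabilities. Every state has an applicable action. The process is *deterministic* if all probabilities are 0 or 1.

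A *history* is a nonempty finite state sequence, feasible or not. A *continuation* is an infinite sequence $\Delta=\langle\Delta_1,\Delta_2,\ldots\rangle$, with prefixes $\Delta(i)=\langle\Delta_1,\ldots,\Delta_i\rangle$. Concatenation is written with a semicolon. The reward function $R$ maps histories to reals, and $0<\beta<1$ throughout.

A *policy* $\pi$ from a state assigns an applicable action to the empty sequence and to every finite sequence of further states that has positive probability under its earlier choices. It is undefined elsewhere. Its *trajectories* are the continuations all of whose prefixes lie in its domain. If $\pi$ starts from the last state of $h$, put

$$V(h,\pi)=\mathsf E\Big[\sum_{i\ge1}\beta^iR(h;\Delta(i))\Big],\qquad V^*(h)=\max_\pi V(h,\pi).$$

We omit the reward at $h$ itself, which no policy can affect.

A *controller* represents a policy by a finite graph with an initial node. Each node carries a state and an action, and has one successor for each possible outcome. In a deterministic domain a controller is a *lasso*, a path leading into a cycle. Its length is its number of nodes.

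We need only one fact about an *equivalent MDP* (Thiébaux et al., 2006, Definition 1). Each feasible history leads to a unique expanded state, or e-state, and this e-state determines both the last state and the rewards along every feasible continuation.

### 2.2 Language and Semantics

\$FLTL formulae are built from propositions, negated propositions, $\top$, $\bot$ and $\$$, using $\wedge$, $\vee$, $\bigcirc$ (next) and $\mathsf U$ (weak until). We write $\Box g$ for $g\,\mathsf U\,\bot$. For an infinite state sequence $\Gamma$ and a set $B$ of histories, $\Gamma\models_B f$ is ordinary LTL satisfaction, with $\$$ true at a stage iff the prefix ending there belongs to $B$. We call such a prefix *paid*. The behaviour represented by $f$ is

$$B_f=\bigcap\{B\mid \Gamma\models_B f\text{ for all }\Gamma\in S^\omega\}.$$

**Definition 1** (Thiébaux et al., 2006) *$f$ is* reward-normal *if, for all $\Gamma\in S^\omega$ and all $B$, we have $\Gamma\models_B f$ exactly when $B$ contains every prefix of $\Gamma$ that lies in $B_f$.*

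If this equivalence holds with some set $X$ in place of $B_f$, then $B_f=X$ and $f$ is normal. This is how we shall verify normality.

A specification is a finite family $(f_j:r_j)_{j\in J}$ of formulae with real weights. It is normal if each $f_j$ is. It defines

$$\mathrm{due}(h)=\{j\mid h\in B_{f_j}\},\qquad R(h)=\sum_{j\in\mathrm{due}(h)}r_j.$$

The payments owed along a continuation are

$$\mathrm{Due}(h,\Delta)=\{(j,i)\mid i\ge1,\ j\in\mathrm{due}(h;\Delta(i))\}.$$

Our size parameter $n$ is the number of distinct subformulae of $f_j$ with main operator $\bigcirc$ or $\mathsf U$, summed over $j$. It is at most the length of the specification.

## 3. Planning by Linear Dependence

In this section the specification is reward-normal.

### 3.1 Labels

We start from the usual LTL tableau. Call $(j,g)$ *elementary* if $\bigcirc g$ is a subformula of $f_j$, or if $g$ is an until-subformula of $f_j$. A *type* assigns a truth value to each elementary pair. The set $T$ of all types has at most $2^n$ members.

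Suppose that the current state is $s$, that $\$$ is currently true in $f_j$ iff $j\in b$, and that the next stage has type $t$. These data determine the current value of every subformula of $f_j$: evaluate $\bigcirc g$ as $t(j,g)$, and $g\,\mathsf U\,g'$ as $g'\vee(g\wedge t(j,g\,\mathsf U\,g'))$. Let $\delta_{s,b}(t)$ be the resulting type of the current stage.

The *label* $\chi_h:T\to\{0,1\}$ of a history is defined recursively. Put $\chi_{\langle s\rangle}(t)=1$ iff every $f_j$ evaluates to true from $s$, $b=J$ and $t$. Put

$$\chi_{h;s}(t)=\chi_h(\delta_{s,J}(t)).\tag{1}$$

Thus $\chi_h$ is the truth table of the conjunction of the formulae progressed through $h$, with every stage paid.

A *schedule* is a set $P\subseteq J\times\{1,2,\ldots\}$. Let $\theta(\Delta,P)$ be the type of the first stage of $\Delta$ when $\$$ is true in $f_j$ at stage $i$ iff $(j,i)\in P$.

**Property 1** *$\chi_h(\theta(\Delta,P))=1$ iff $\mathrm{Due}(h,\Delta)\subseteq P$.*

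**Proof:** Let $B_j$ consist of the prefixes of $h$ and the histories $h;\Delta(i)$ with $(j,i)\in P$. The left side says that $h;\Delta\models_{B_j}f_j$ for every $j$. Apply Definition 1. □

Let $t^*$ be the type of the constant sequence $s_0^\omega$ with everything paid. It is computed by reading $\bigcirc g$ as $g$ and $g\,\mathsf U\,g'$ as $g\vee g'$. By Property 1, rewards can be read off the labels:

$$j\in\mathrm{due}(h;s)\iff\chi_h(\delta_{s,J\setminus\{j\}}(t^*))=0.\tag{2}$$

### 3.2 The Exchange Property

For $k\ge1$, let $\chi_h^k$ be the vector over GF(2) with one coordinate $\prod_{t\in X}\chi_h(t)$ for each nonempty $X\subseteq T$ of size at most $k$. So $\chi^1_h=\chi_h$. The dimension is at most

$$d_k=\sum_{i=1}^k\binom{2^n}{i}\le 2^{nk}.$$

**Property 2** *Let $Z$ be a finite set of histories with $\sum_{h\in Z}\chi^k_h=0$. For any $h\in Z$ and any continuations $\Delta^1,\ldots,\Delta^k$, there is $h'\in Z\setminus\{h\}$ such that $\mathrm{Due}(h',\Delta^i)=\mathrm{Due}(h,\Delta^i)$ for all $i$.*

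**Proof:** Let $D(h)$ be the tuple of the sets $\mathrm{Due}(h,\Delta^i)$, and order tuples by componentwise inclusion. Given a tuple $P$ of schedules, consider the coordinate $\{\theta(\Delta^i,P_i)\mid i\le k\}$. By Property 1, the number of $h\in Z$ with $D(h)\subseteq P$ is even.

Suppose that some tuple occurs an odd number of times among the $D(h)$, and take a minimal such tuple as $P$. The number just counted is then odd, a contradiction. So every tuple occurs an even number of times. □

For example, suppose that four histories end in the same state, with progressed formulae

$$p\vee\$,\qquad q\vee\$,\qquad (p\wedge q)\vee\$,\qquad p\vee q\vee\$.$$

No two are equivalent, so a blind-minimal MDP keeps all four. But their truth tables sum to zero. Whatever the next state is, each history is paid exactly as one of the other three is. If they have equal length, a deterministic planner can discard whichever has earned least. The replacement depends on the future, which is why the argument becomes more expensive when several futures must be served at once.

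### 3.3 Small Optimal Controllers

**Theorem 1** *Let the specification be reward-normal. If some optimal policy after a history $h_0$ has at most $k$ trajectories, then some optimal controller after $h_0$ has at most $|S|d_k$ nodes.*

*In particular, in a deterministic domain, the plan that always takes the first optimal action in a fixed ordering is a lasso of length at most $|S|2^n$. The lasso can be chosen so that each of its transitions earns the same reward every time it is taken.*

**Proof:** See Appendix A. □

### 3.4 Solution Method

For deterministic domains, Property 2 justifies the following forward search. The *gain* of an extension of $h_0$ is the discounted reward that it has collected since $h_0$.

**Algorithm 1** (input: a history $h_0$ and a horizon $H$)

1. Set $K_0=\{h_0\}$.
2. For $i=1,\ldots,H$, list the feasible one-step extensions of the members of $K_{i-1}$ in order of decreasing gain. Put each into $K_i$ unless its label is in the GF(2)-span of the labels of those already in $K_i$ with the same last state.
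3. Return a member of $K_H$ of greatest gain.

Labels and rewards come from (1) and (2), so neither lookahead nor theorem proving is needed.

**Theorem 2** *For a deterministic NMRDP with a reward-normal specification, Algorithm 1 returns an optimal $H$-step plan and keeps at most $|S|2^n$ histories at each depth. If the domain is given explicitly and the weights and $\beta$ are rational, the exact infinite-horizon value and an optimal lasso can be computed in time polynomial in the input size, $2^n$ and $1/(1-\beta)$.*

**Proof:** See Appendix A. □

Applying the same pruning to matrices, and doubling the horizon at each round, reduces the space required.

**Theorem 3** *For explicitly given deterministic NMRDPs with reward-normal specifications, and with rational weights, $\beta$ and $c$ written in binary, deciding whether $V^*(\langle s_0\rangle)\ge c$ is PSPACE-complete.*

**Proof:** See Appendix A. □

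## 4. Limits of the Improvement

For a proposition $p$, write $p^1$ for $p$ and $p^0$ for $\neg p$. The index $x$ in formulae ranges over $\{0,1\}$. States are distinguished by additional propositions where necessary.

### 4.1 Plan Length

**Theorem 4** *For every $m\ge1$ and every $\beta$, there is a deterministic NMRDP with at most $4m$ states and a reward-normal specification with $n=m+3$, for which every optimal lasso has length at least $m2^m\ge|S|2^n/32$.*

**Proof:** See Appendix A. □

### 4.2 Minimality, Uncertainty and Normality

Let $k=2^\kappa$ with $\kappa\ge0$, and let $m\ge1$. In the following domain, the agent writes out a binary counter, which is then inspected.

A row consists of $km$ bits, least significant first, divided into $k$ blocks of $m$ bits. A *writing state* records a block number $j<k$, a position $i\le m$ within the block, a bit $p$, a carry $c$, and whether this is the first row. The first row is all zeros, and thereafter the agent chooses each bit. The carry is 1 at the start of a row, and otherwise equals $p\wedge c$ of the preceding cell. The proposition $o$ stands for $p\oplus c$, so the $o$-bits of a row spell its successor modulo $2^{km}$.

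Writing stops after a row of ones, which is recognised by $p\wedge c$ in its last cell. The process then visits one or more of the *query states* $q_0,\ldots,q_{k-1}$ and ends in a sink. There are at most $10km$ states.

Block $j$ is *sound* if each of its bits after the first row equals the $o$-bit in the same position of the preceding row. All blocks are sound iff the rows are $0,1,\ldots,2^{km}-1$.

Let $Q$ hold in the query states only, and $\mathit{col}_i$ in the writing states with position $i$ only. Let $a_1,\ldots,a_\kappa$ spell $j$, both in the writing states of block $j$ and in $q_j$. Define

$$\begin{aligned}
\alpha_{e,x}&=\neg Q\ \mathsf U\ (Q\wedge a_e^x),\\
\mathit{in}&=\textstyle\bigwedge_e\bigvee_x(a_e^x\wedge\alpha_{e,x}),\\
\mathit{out}&=\textstyle\bigvee_e\bigvee_x(a_e^{1-x}\wedge\alpha_{e,x}),\\
\mathit{next}_{i,x}&=(\neg Q\wedge(\neg\mathit{col}_i\vee\mathit{out}))\ \mathsf U\ (\mathit{col}_i\wedge\mathit{in}\wedge p^x),\\
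\mathit{err}&=\neg Q\ \mathsf U\ \textstyle\bigvee_{i,x}(\mathit{col}_i\wedge\mathit{in}\wedge o^x\wedge\bigcirc\mathit{next}_{i,1-x}),\\
f&=\mathit{err}\vee(\neg Q\ \mathsf U\ (Q\wedge\$)).
\end{aligned}$$

The formula $f$ rewards the first query if the block it names is sound. The specification is

$$\phi=\{(f:4k),\ (\Box(\neg Q\vee\$):1-4k)\}.$$

It has length $O(m(\kappa+1))$, and $n=2\kappa+4m+3$.

**Theorem 5** *The specification $\phi$ is reward-normal, and the following hold.*

*(a) Let the agent choose one query. The domain is deterministic, and every equivalent MDP has at least $2^{km}$ e-states.*

*(b) Let one query be drawn uniformly at random. Every policy has at most $k$ trajectories, and every optimal controller has at least $km2^{km}$ nodes. For $m\ge\kappa$ this is at least $|S|2^{nk/9}/10$.*

*(c) Let all the queries be visited in turn, and let $\beta^k\ge1/2$. The domain is deterministic. If normality is not required, there is an \$FLTL specification of length $O(m(\kappa+1))$ for which every optimal lasso has length at least $km2^{km}$.*

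**Proof:** See Appendix A. □

Take $m=1$ in (a). The minimal MDP then has $2^{2^{\Omega(n)}}$ e-states, whereas for fixed rational $\beta$, Theorem 2 solves the problem in time $2^{O(n)}$. With $m=1$ in (c), the optimal plan itself is doubly exponential.

### 4.3 Translations that Guess

One might suspect that Theorem 2 has a simpler explanation, namely a small nondeterministic automaton whose guesses are left to the planner. The next definition allows such guesses, and also allows rewards to be moved between stages.

**Definition 2** *A* guessing translation *of a deterministic NMRDP is a finite directed graph with an initial vertex, whose vertices are labelled by states and whose edges carry real rewards. For every feasible infinite state sequence $\Gamma$ from $s_0$, the greatest discounted reward of a path from the initial vertex labelled $\Gamma$ must equal the discounted reward of $\Gamma$.*

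Every equivalent MDP gives a guessing translation. The graph may depend on the whole domain and on $\beta$, and may be arbitrarily expensive to compute. Below, $\tilde\Omega$ hides polylogarithmic factors.

**Theorem 6** *For infinitely many $n$, there is a deterministic NMRDP with $2^{O(n)}$ states, whose reward is given by one reward-normal formula of length $O(n)$ with $n$ temporal subformulae, such that for every $\beta$, every guessing translation has $2^{\tilde\Omega(n^2)}$ vertices.*

**Proof:** See Appendix A. □

For fixed rational $\beta$, writing down any such translation therefore takes superpolynomially longer than solving the problem.

## 5. Conclusion, Related, and Future Work

In deterministic domains, reward-normal \$FLTL admits exponentially cheaper planning than its minimal MDP suggests, and the worst-case length of an optimal plan is $\Theta(|S|2^n)$. This gives normality a computational justification: the threshold problem is in PSPACE, while for LTL$_f$ rewards it is EXPSPACE-hard. By Theorem 5(b), the bound on controller size does not extend to general stochastic domains.

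Theorem 5 adapts a familiar device, in which a late query selects the part of the past to be checked. Kupferman and Vardi (2001) use it for safety automata, Courcoubetis and Yannakakis (1995) use random checks for MDPs, and Bansal et al. (2023) use repeated queries for LTL$_f$. Its role here is to show that Theorem 1 is sharp.

Theorem 6 transfers to reward formulae the communication bound that Göös, Kiefer, and Yuan (2022) apply to unambiguous automata. The additional step is to obtain a short formula that is normal on all state sequences. Pabbaraju (2026) has since removed the logarithmic losses from the underlying separation.

We have not determined the exact worst-case size of guessing translations, and we have not evaluated Algorithm 1 experimentally. Its labels are explicit truth tables, so a practical version would probably need a symbolic representation.

## Appendix A. Proofs of Theorems

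### Proof of Theorem 1

Fix orders on the states and the actions. List finite state sequences by length and then lexicographically. Compare two policies from the same state *lexicographically* by their actions at the first sequence where they differ. Both policies are defined there, since they agree on all shorter sequences.

Rank pairs $(h,\pi)$ with a common last state first by greater $V(h,\pi)$, then by fewer trajectories, and then by lexicographically earlier $\pi$.

There is a best policy $\pi$ after $h_0$. To see this, let $k'\le k$ be the least number of trajectories of an optimal policy. The policies form a compact set in the product topology, and value is continuous on it. Having at most $k'$ trajectories is a closed condition, since it means having at most $k'$ sequences of each length in the domain. So the optimal policies with $k'$ trajectories form a nonempty compact set, which has a lexicographically least member.

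For $y$ in the domain of $\pi$, let $h_y=h_0;y$, and let $\pi_y$ be the policy $z\mapsto\pi(y;z)$. It has at most $k$ trajectories.

We claim that $\pi_y$ is best after $h_y$. Replacing it by another policy changes the overall value by $\Pr(y)\beta^{|y|}>0$ times the local change in value. It changes the number of trajectories by the local change in that number. The first lexicographic difference is also the local one. A local improvement would therefore improve $\pi$, which proves the claim.

Define the *profile* of $y$ to consist of:

- the last state of $h_y$;
- the policy $\pi_y$;
- the function $z\mapsto\mathrm{due}(h_y;z)$ on the nonempty sequences in the domain of $\pi_y$.

The profile of $y$ and a next state $s$ determine both the profile of $y;s$ and the reward $R(h_y;s)$. So the profiles are the nodes of a controller for $\pi$, with a fixed reward on each transition. It remains to count them.

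Suppose that $d_k+1$ distinct profiles share a last state, and choose one representative $y$ of each. The vectors $\chi^k_{h_y}$ are linearly dependent, so those of some nonempty set $Z$ of representatives sum to zero. Choose $y\in Z$ with $(h_y,\pi_y)$ of highest rank.

Apply Property 2 to the trajectories of $\pi_y$, repeating one if there are fewer than $k$. We obtain $y'\in Z\setminus\{y\}$ such that the same payments are due along these trajectories after $h_{y'}$ as after $h_y$. In particular, $V(h_{y'},\pi_y)=V(h_y,\pi_y)$.

If $\pi_y\ne\pi_{y'}$, then $(h_{y'},\pi_y)$ ranks strictly above $(h_{y'},\pi_{y'})$, contradicting the claim. If $\pi_y=\pi_{y'}$, then the two profiles coincide, which is also a contradiction. Hence there are at most $|S|d_k$ profiles.

In a deterministic domain every policy has one trajectory, and $d_1=2^n$. The lexicographically least optimal policy is then the one that always takes the first optimal action. □

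### Proof of Theorem 2

*Finite horizon.* The labels kept for each last state are independent, so $|K_i|\le|S|2^n$. We prove the following by induction on $i$.

> For every feasible $i$-step extension $h$ of $h_0$ and every continuation $\Delta$, some $h'\in K_i$ has the same last state as $h$, at least the same gain, and $\mathrm{Due}(h',\Delta)=\mathrm{Due}(h,\Delta)$.

This is trivial for $i=0$. Given $h;s$ and $\Delta$, apply the hypothesis to $h$ and $s;\Delta$ to obtain $h'$. Then $h';s$ is listed in the next round, and it has all three required properties relative to $h;s$. If it is discarded, its label is a sum of labels of kept histories with the same last state and at least the same gain. Property 2 supplies a replacement among them. This completes the induction, so the algorithm finds the optimal $H$-step value $V_H(h_0)$.

*Exact value.* Scale the weights to integers, write $\beta=\mu/\nu$ with positive integers $\mu,\nu$, and put $L=|S|2^n$. By Theorem 1, some optimal reward sequence $\rho_1,\rho_2,\ldots$ has a stem of length $u$ and a period $v$ with $u+v\le L$. Therefore

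$$V^*(h_0)=\sum_{i=1}^u\beta^i\rho_i+\frac{\beta^u}{1-\beta^v}\sum_{i=1}^v\beta^i\rho_{u+i}.$$

Its denominator divides $\nu^u(\nu^v-\mu^v)$, and so is at most $\nu^L$. Moreover,

$$|V^*(h_0)-V_H(h_0)|\le\frac{e^{-H(1-\beta)}}{1-\beta}\sum_j|r_j|.\tag{3}$$

Some $H$ polynomial in the input size, $2^n$ and $1/(1-\beta)$ makes this error less than $\nu^{-2L}/2$. Distinct fractions with denominators at most $\nu^L$ differ by at least $\nu^{-2L}$, so continued fractions recover $V^*(h_0)$ exactly. All numbers involved have polynomially many bits in the same parameters.

*The lasso.* After a history $h$, an action leading to $s$ is optimal iff

$$V^*(h)=\beta\,(R(h;s)+V^*(h;s)).$$

We can thus compute the first $3L$ state-action pairs of the plan in Theorem 1. Try all stem and cycle lengths with sum at most $L$, and take any lasso matching these pairs. From index $L$ onwards, both this lasso and the optimal plan have periods at most $L$, and they agree for $2L$ steps. Two periodic sequences that agree for as many steps as the sum of their periods are equal (Fine & Wilf, 1965). So the lasso is optimal. □

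### Proof of Theorem 3

*Membership.* Scale the weights and $c$ to integers, and let $h_0=\langle s_0\rangle$. By the preceding proof, $V^*(h_0)<c$ implies $V^*(h_0)\le c-\nu^{-L}$. By (3), it suffices to test whether $V_H(h_0)\ge c-\nu^{-L}/2$, for a power of two $H$ whose logarithm is polynomial in the input size.

Regard labels as row vectors over GF(2). Define $T\times T$ matrices by

$$(\chi E_{s,b})(t)=\chi(\delta_{s,b}(t)),\qquad M_{s,b}=\sum_{b'\subseteq b}E_{s,b'}.$$

An *annotated path* from a state $s$ is a word $w=(s_1,b_1)\cdots(s_l,b_l)$ with $s,s_1,\ldots,s_l$ feasible and each $b_i\subseteq J$. Put

$$M_w=M_{s_1,b_1}\cdots M_{s_l,b_l},\qquad \mathrm{val}(w)=\sum_{i=1}^l\beta^i\sum_{j\in b_i}r_j.$$

Define the linear functional $\Lambda(M)=(\chi_{h_0}M)(t^*)$. Expand the product $M_w$, and apply Property 1 to the continuation $s_1;\ldots;s_l;s_0^\omega$ with everything after stage $l$ paid. This shows that $\Lambda(M_w)$ is the parity of the number of sequences $(b'_i)$ such that

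$$\mathrm{due}(h_0;s_1;\ldots;s_i)\subseteq b'_i\subseteq b_i\quad\text{for all }i\le l.$$

That number is odd iff every $b_i$ equals the set actually due. So $V_H(h_0)$ is the greatest value of an annotated $H$-step path $w$ from $s_0$ with $\Lambda(M_w)=1$.

For each $e\le\log_2H$ and each pair of states $s,s'$, we construct a list of at most $4^n$ pairs $(M_w,\mathrm{val}(w))$, taken from the annotated $2^e$-step paths from $s$ to $s'$. The invariant is that the matrix of any such path is a sum of listed matrices whose values are at least its own.

For $e=0$, the candidates are all one-step paths. For $e+1$, they are the pairs $(MM',v+\beta^{2^e}v')$, where $(M,v)$ and $(M',v')$ come from level-$e$ lists meeting at an intermediate state. By bilinearity, the candidates satisfy the invariant. Sort them by decreasing value, and keep those whose matrix is outside the span of the earlier ones. This preserves the invariant and leaves at most $4^n$ pairs.

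Since $\Lambda$ is linear, $V_H(h_0)$ is the greatest value in the final lists from $s_0$ whose matrix has $\Lambda=1$.

Every list, including its numerical entries, has at most exponential length, and the initial candidates can be generated in polynomial space. A round consists of arithmetic, sorting and rank computations over GF(2). These are in uniform NC (for rank, see Mulmuley, 1987). They therefore need space polylogarithmic in the length of the lists, which is polynomial in the input size. There are polynomially many rounds. Composing them, and recomputing intermediate bits on demand, uses polynomial space.

*Hardness.* It is PSPACE-complete to decide whether a deterministic Turing machine runs forever within a space bound given in unary. The standard encoding of configurations as rows of tiles (see Chlebus, 1986) reduces this to the following question. Can a corridor of unary width $m$, with a given first row, be tiled with infinitely many rows?

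Let the agent lay tiles row by row. Polynomially many states enforce the first row and the horizontal and boundary constraints. A move to a sink is always available. Give weight $-1$ to $\Box(\neg\mathit{sink}\vee\$)$ and, for each tile $\sigma$, to

$$\Box(\neg\sigma\vee\bigcirc^m(\mathit{ok}_\sigma\vee\$)),$$

where $\mathit{ok}_\sigma$ is the disjunction of the tiles permitted to follow $\sigma$ vertically. Each formula requires payment exactly at the stages that complete a violation, so it is normal. The optimal value is at least 0 iff the tiling exists. □

### Proof of Theorem 4

The states are triples $(i,p,c)$ with $0\le i<m$ and $p,c\in\{0,1\}$, and the initial state is $(0,0,1)$. At each step, $i$ increases modulo $m$ and the agent chooses the new $p$. The new carry is 1 if the new index is 0, and is the old $p\wedge c$ otherwise. Let $o$ stand for $p\oplus c$. Take the specification

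$$(\Box(\neg o\vee\bigcirc^m(p\vee\$)):-2),\qquad(\Box(\neg p\vee\$):-1),\qquad(\Box(\neg o\vee\$):\beta^m).$$

The first formula requires payment exactly when $p$ is false and $o$ held $m$ stages earlier. The other two require it exactly when $p$, respectively $o$, holds. So all three are normal, and $n=m+3$.

Write $p_l,o_l$ for the bits at stage $l$. For bits we have $2o(1-p)+p-o=o\oplus p$. Hence the total discounted reward, including the constant contribution of stage 0, is

$$-\sum_{l<m}\beta^lp_l-\sum_{l\ge0}\beta^{l+m}(o_l\oplus p_{l+m}).$$

Its maximum, zero, is attained exactly when the successive groups of $m$ bits spell $0,1,2,\ldots$ modulo $2^m$. Any eventual period of that state sequence is a multiple of $m$, because of the index, and hence a multiple of $m2^m$. □

### Proof of Theorem 5

*Normality.* On a sequence without a query state, $f$ holds regardless of payments. Now take any sequence, feasible or not, whose first query is $q_j$, at stage $l$. At stages up to $l$, the formula $\alpha_{e,x}$ holds iff bit $e$ of $j$ is $x$. At these stages, $\mathit{in}$ says that the current address is $j$, and $\mathit{out}$ says that it is not.

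Both arguments of the outer until in $\mathit{err}$, and in each $\mathit{next}_{i,x}$, are false at stage $l$. Also, $\bigcirc$ matters only where some $\mathit{col}_i$ holds, which excludes stage $l$. So the initial value of $\mathit{err}$ depends only on the prefix ending at $l$.

It follows that $f$ holds iff $\mathit{err}$ holds or that prefix is paid. Thus $f$ is normal, as is the second formula of $\phi$. On a feasible sequence, $\mathit{err}$ says that some cell of block $j$ has an $o$-bit different from the next $p$-bit in the same position. So $f$ rewards the first query iff its block is sound.

*(a)* Let $h_y$ be the first $y$ rows of the correct count, for $1\le y\le2^{km}$. Suppose that $h_y$ and $h_{y'}$ lead to the same e-state, where $y<y'$. They then have the same last state, so both can be continued by the rows $y,y+1,\ldots,2^{km}-1$.

After $h_y$, all blocks are sound. After $h_{y'}$, some block $j$ is unsound, because $y\not\equiv y'\pmod{2^{km}}$. The query $q_j$ then earns different rewards after the two histories, a contradiction.

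*(b)* The only random step has $k$ outcomes. A policy that never stops writing has value 0. One that reaches the query at stage $l$ with $u$ unsound blocks has value

$$\beta^l\Big(4k\cdot\frac{k-u}{k}+1-4k\Big)=\beta^l(1-4u).$$

Hence an optimal policy writes the correct count, which has $km2^{km}$ cells. Its controller cannot repeat a node during this deterministic phase, since it would then write forever. If $m\ge\kappa$, then $n\le9m$, and the last assertion follows from $|S|\le10km$.

*(c)* Obtain $\mathit{err}'$ from $\mathit{err}$ by replacing each $\alpha_{e,x}$ with

$$\alpha'_{e,x}=\Box(\neg Q\vee a_e^x\vee\$).$$

In $\phi$, replace $f$ with $f'=\mathit{err}'\vee\Box(\neg Q\vee\$)$.

Satisfaction is monotone in the set of paid histories. So $h\in B_{f'}$ iff $f'$ fails on some sequence when $h$ is the only unpaid history. Because of the second disjunct, such a failure requires that $h$ end in a query state $q_j$ and that the sequence extend $h$. In that case the second disjunct is false, and the $\alpha'_{e,x}$ spell $j$ at every stage up to the first query. Therefore, on feasible histories, $f'$ rewards *every* query whose block is sound, and nothing else.

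If the queries begin at stage $l$, the value is

$$\beta^l\sum_{j<k}\beta^j\big(1-4k\,[\text{block }j\text{ is unsound}]\big).$$

This is positive if all blocks are sound, and at most $\beta^l(k-2k)<0$ otherwise. Writing forever has value 0. The bound follows as in (b). □

### Proof of Theorem 6

A DNF is *unambiguous* if no assignment satisfies two of its terms. A *0-rectangle* of a function $F(y,z)$ is a product set on which $F$ vanishes. We use the following published result. It combines Theorem 1 of Balodis, Ben-David, Göös, Jain, and Kothari (2021) with Theorem 4 of Göös (2015), and is derived in this form by Göös et al. (2022, Section 2.2).

> For infinitely many $w$, there is a function $F:\{0,1\}^N\times\{0,1\}^N\to\{0,1\}$, with $N\le w^{O(1)}$, that has an unambiguous DNF with at most $w$ literals per term, and such that covering $F^{-1}(0)$ requires $2^{\tilde\Omega(w^2)}$ 0-rectangles.

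*The domain.* We may assume that the terms are distinct, consistent and nonempty. Pad each to exactly $w$ literals by repetition. Encode a literal by $\lambda=O(\log w)$ bits, the last giving its sign and the others its variable. There are at most $2^{w\lambda}$ terms.

The states are an initial state, a sink, one state per literal and one state per term. A literal state satisfies $\mathit{Lit}$ and carries its code in $u_1,\ldots,u_\lambda$. A term state satisfies $\mathit{Term}$ and carries the code of its $i$th literal in $v_{i,1},\ldots,v_{i,\lambda}$. No other states satisfy $\mathit{Lit}$ or $\mathit{Term}$, respectively.

The agent chooses a literal for each of the $2N$ variables in order, thereby writing $y$ and then $z$. The process then visits all term states in a fixed order and enters the sink.

*The formula.* Define

$$\begin{aligned}
\gamma_{i,e,x}&=\Box(\neg\mathit{Term}\vee v_{i,e}^x\vee\$),\\
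\mathit{same}_i&=\mathit{Lit}\wedge\textstyle\bigwedge_{e\le\lambda}\bigvee_x(u_e^x\wedge\gamma_{i,e,x}),\\
\mathit{other}_i&=\neg\mathit{Term}\wedge\big(\neg\mathit{Lit}\vee\textstyle\bigvee_{e<\lambda}\bigvee_x(u_e^{1-x}\wedge\gamma_{i,e,x})\big),\\
g&=\Box(\neg\mathit{Term}\vee\$)\ \vee\ \Big(\textstyle\bigwedge_{i,e}(\gamma_{i,e,0}\vee\gamma_{i,e,1})\wedge\bigwedge_i(\mathit{other}_i\ \mathsf U\ \mathit{same}_i)\Big).
\end{aligned}$$

The specification is $(g:1)$. Here $n=2w\lambda+w+1=O(w\log w)$, the length of $g$ is $O(n)$, and $|S|=2^{O(n)}$.

*Normality.* Take any $\Gamma\in S^\omega$ and any $B$. Define a partial assignment $\sigma$ from the part of $\Gamma$ before its first term state: each variable takes its value from the first literal state that mentions it, if there is one. At most one term has all its literals made true by $\sigma$, since otherwise a completion of $\sigma$ would contradict unambiguity.

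Let $X$ be the set of terms that have an unpaid occurrence in $\Gamma$.

- If $X$ is empty, the first disjunct of $g$ holds.
- If $|X|\ge2$, two members of $X$ differ in some bit $(i,e)$. Both $\gamma_{i,e,0}$ and $\gamma_{i,e,1}$ then fail initially, so $g$ fails.
- If $X=\{C\}$, the formulae $\gamma_{i,e,x}$ spell the code of $C$ at all stages up to the first term state. There, both $\mathit{other}_i$ and $\mathit{same}_i$ are false. So $\mathit{other}_i\,\mathsf U\,\mathit{same}_i$ holds iff $\sigma$ makes the $i$th literal of $C$ true. Thus $g$ holds iff $\sigma$ satisfies $C$.

In every case, $g$ holds iff $\sigma$ satisfies all members of $X$. Now $\sigma$ is determined by any prefix ending in a term state. Hence $g$ is normal, and it rewards exactly the visits to terms not satisfied by $\sigma$.

*The lower bound.* Let $W$ be the discounted reward that would result from payment at every term state. The plan that writes $(y,z)$ has value $W$ if $F(y,z)=0$, and value less than $W$ otherwise.

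Consider a guessing translation. For each $(y,z)\in F^{-1}(0)$, choose a corresponding path of value $W$, and assign $(y,z)$ to the vertex that this path occupies at stage $N$.

Suppose that $(y,z)$ and $(y',z')$ are assigned to the same vertex. Exchanging the suffixes of their paths gives paths for $(y,z')$ and $(y',z)$ whose values sum to $2W$. By Definition 2, neither value exceeds $W$, so both equal $W$. Therefore $F(y,z')=F(y',z)=0$.

The pairs assigned to any one vertex thus lie in a single 0-rectangle, and these rectangles cover $F^{-1}(0)$. The number of vertices is at least $2^{\tilde\Omega(w^2)}=2^{\tilde\Omega(n^2)}$. □
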